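\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hardness and Submodularity of Information Coverage:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message in a social network reaches the users who pass it on and also the
users who only see it. Information coverage counts both groups, the second
with a weight $\lambda\in[0,1]$. Wang, Chen, Liu, Yang, Ge and Chang
introduced this objective. Their main result is that, in the independent
cascade and linear threshold models, it is submodular, NP-hard to maximize and
\#P-hard to compute. In this paper we give a shorter proof of the whole result
for every $\lambda\in[0,1]$. An argument about a single node reduces
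submodularity to networks with weights $0$ and $1$, where the objective is a
convex combination of the sizes of two unions. The proof starts from the
definitions of the models and assumes no theorem about diffusion.
\end{abstract}

\section{Introduction}

Information spreads through a social network as users forward it to their
friends. The standard descriptions of this process are the
\textsl{Independent Cascade} (IC) model and the \textsl{Linear Threshold} (LT)
model. The standard optimization problem, \textsl{Influence
Maximization}~\cite{kkt}, asks for $k$ seeds that activate as many nodes as
possible in expectation.

However, a user can read a message without forwarding it. Wang et
al.~\cite{source} call an inactive node \textsl{informed} if it has an active
in-neighbour, and they add $\lambda$ to the objective for each such node.
Informed nodes are awkward to count. A new seed creates some of them and
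removes others by activating them, so a direct calculation of its gain has to
follow every overlap between two kinds of nodes.

We avoid this calculation by never counting informed nodes on their own. Give
a node $\lambda$ when it sees the message, and a further $1-\lambda$ when it
becomes active. A new seed cannot take either payment away. Our contributions
are the following simplifications.
\begin{itemize}
\item Submodularity is read off from a formula with two nonnegative terms,
which replaces the inclusion--exclusion of~\cite{source}.
\item The live-arc equivalence, which~\cite{source} imports from~\cite{kkt},
is proved in one paragraph. We look at one node and two possible outcomes, in
place of an induction over time with conditioned thresholds.
\item For $\lambda>0$, NP-hardness in both models is the dominating set
problem, with no added node. For \#P-hardness, one added node serves both
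models and all $\lambda$.
\end{itemize}
The only outside results used in the proofs are the hardness of four classical
graph problems.

\medskip\noindent\textbf{Overview.} Section~2 reviews earlier proofs and
credits the ideas we reuse. Section~3 defines the problem and proves the
result, as Theorems~\ref{thm:np}, \ref{thm:count} and~\ref{thm:sub}. Section~4
records the consequence for the greedy algorithm, and Section~5 concludes.

\section{Related Work}

Kempe, Kleinberg and Tardos~\cite{kkt} proved that influence spread is
submodular and NP-hard to maximize in both models. They showed that the active
set is distributed as a reachable set in a random live-arc graph, using
induction over time for the LT model. Lemma~\ref{lem:round} is their statement
with a different proof. The ingredients of that proof have precedents.
Venkatramanan and Kumar~\cite{vk} compute the activation probability of a node
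from the network without that node. He and Kempe~\cite{hk} use the affine
dependence of the spread on one weight, which they deduce from live-arc graphs;
we argue in the opposite direction. Mossel and Roch~\cite{mr} proved that, in
submodular threshold models, the expectation of any monotone submodular
function of the active set is submodular in the seeds. Together with
Eq.~\eqref{eq:split} below, this also gives Theorem~\ref{thm:sub}. Their proof
couples four processes over three phases, and we do not use their theorem.

Information coverage was treated for the IC model in~\cite{ijcai} and for both
models in~\cite{source}. The latter uses four separate constructions for
hardness, one of which relies on the \#P-hardness of LT influence spread. We
take from it the idea of edges of weight zero. A deterministic relative of the
problem, which generalizes domination, is studied in~\cite{cgr}. Our counting
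reduction follows those for influence spread. The added node and the use of
$s$--$t$ connectedness come from Chen, Wang and Wang~\cite{cww}, as they do in
the IC proof of~\cite{source}; such nodes are used for both models
in~\cite{activity}. The use of simple paths comes from Chen, Yuan and
Zhang~\cite{cyz}. We replace their interpolation by the standard device of
reading the digits of one number.

\section{Problem Formulation}

We begin with the definitions and a lemma on rounding the weights. We then
prove the hardness results, and finally submodularity. Section~\ref{sec:sub}
does not depend on Section~\ref{sec:hard}.

\subsection{Problem Definition}

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, $m$ edges and a weight
$w_{u,v}\in[0,1]$ on each edge $(u,v)$. Put $w_{u,v}=0$ for non-edges. At the
start, the nodes of a seed set $S$ are active. Active nodes stay active, and
further nodes are activated in rounds.
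\begin{itemize}
\item In the IC model, each edge $(u,v)$ has an independent coin that succeeds
with probability $w_{u,v}$. Node $v$ becomes active once an edge from an active
node to $v$ has a successful coin. (An edge is tried at most once, so its coin
may be tossed in advance.)
\item In the LT model, we require $\sum_u w_{u,v}\le1$ for every $v$. Each node
$v$ has an independent threshold $\theta_v$, uniform in $(0,1]$, and becomes
active once $\sum_{u\text{ active}}w_{u,v}\ge\theta_v$.
\end{itemize}
Let $A(S)$ be the final active set. Both rules are monotone, so $A(S)$ is the
smallest superset of $S$ that activates no node outside itself. In particular,
$A(S\cup\{v\})=A(S)$ whenever $v\in A(S)$.

Let $C(S)$ consist of $A(S)$ and all its out-neighbours in $G$, including those
along edges of weight $0$. The informed nodes are $L(S)=C(S)\setminus A(S)$.

\begin{definition}[\cite{source}]
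\textbf{Weighted Information Coverage.} For $\lambda\in[0,1]$, let
\[
W(S)=\mathbb{E}|A(S)|+\lambda\,\mathbb{E}|L(S)|.
\]
The \textbf{information coverage} $F(S)$ is the case $\lambda=1$. The
maximization problem is to find, given the network and $k\le n$, a set of $k$
seeds with the largest value.
\end{definition}

Since $|L(S)|=|C(S)|-|A(S)|$, we have
\begin{equation}\label{eq:split}
W(S)=(1-\lambda)\,\mathbb{E}|A(S)|+\lambda\,\mathbb{E}|C(S)|.
\end{equation}

If every weight is $0$ or $1$, then in both models $A(S)$ is the set of nodes
reachable from $S$ along edges of weight $1$. To reduce to this case, we keep
the graph $G$ and \textsl{round} its weights at random. In the IC model, each
edge $(u,v)$ independently gets weight $1$ with probability $w_{u,v}$. In the
LT model, each node $v$ independently gives weight $1$ to at most one incoming
edge, choosing $(u,v)$ with probability $w_{u,v}$. All other edges get weight
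$0$.

\begin{lemma}\label{lem:round}
For every $S$, random rounding leaves the distribution of $A(S)$ unchanged.
\end{lemma}

\begin{proof}
In the IC model, the rounded weights are the coins. In the LT model, we may
round the nodes one after another, so it is enough to round the incoming
weights of one node $v$. These play no role if $v\in S$, so let $v\notin S$.
Fix the thresholds and incoming weights of all other nodes, and let $B$ be the
final active set when $v$ is forbidden to become active. The true process
agrees with this one until $v$ becomes active. Hence
\[
A(S)=
\begin{cases}
A(S\cup\{v\}) & \text{if }\theta_v\le\sum_{u\in B}w_{u,v},\\
B & \text{otherwise.}
\end{cases}
\]
Neither $A(S\cup\{v\})$ nor $B$ depends on the threshold or the incoming
weights of $v$. The first outcome has probability $\sum_{u\in B}w_{u,v}$, and
rounding preserves this sum in expectation.
\end{proof}

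\subsection{Computational Complexity}\label{sec:hard}

In this part, numbers are rational and written in binary, and \#P-hardness is
under polynomial-time Turing reductions.

\begin{theorem}\label{thm:np}
For every fixed $\lambda\in[0,1]$, maximizing $W$ is NP-hard in the IC model
and in the LT model. In particular, so is maximizing $F$.
\end{theorem}

\begin{proof}
Let $\lambda>0$. The NP-complete dominating set problem~\cite{gj} asks whether
an undirected graph has a set of $k$ vertices such that every other vertex has
a neighbour in the set. Direct each edge both ways, with weight $0$. In both
models $A(S)=S$, so $W(S)=(1-\lambda)k+\lambda|C(S)|$ for $|S|=k$. This reaches
$(1-\lambda)k+\lambda n$ exactly when $S$ is dominating.

At $\lambda=0$ the problem is influence maximization, and for completeness we
give the reductions of~\cite{kkt}. The NP-complete vertex cover
problem~\cite{gj} asks whether some $k$ vertices meet every edge of a graph
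$H$. We may assume that $H$ has no isolated vertex and that $k\le|V(H)|$.

For the IC model, take the vertices and edges of $H$ as nodes, and let each
vertex point to its incident edges with weight $1$. A vertex is active only if
it is a seed. So $k$ seeds reach the value $k+|E(H)|$ exactly when they form a
vertex cover.

For the LT model, direct each edge of $H$ both ways and set
$w_{u,v}=1/\deg(v)$. A vertex cover activates every node. If $S$ misses an edge
$\{u,v\}$, then with positive probability $\theta_u>1-1/\deg(u)$ and
$\theta_v>1-1/\deg(v)$. Each of $u,v$ then waits for the other, and both stay
inactive. So $W(S)=n$ exactly when $S$ is a vertex cover.
\end{proof}

\begin{theorem}\label{thm:count}
For every fixed $\lambda\in[0,1]$, computing $W(S)$ is \#P-hard in the IC model
and in the LT model. In particular, so is computing $F(S)$.
\end{theorem}

\begin{proof}
Given a directed graph $G$ with $m\ge1$ edges and two nodes $s\ne t$, it is
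\#P-hard to count the edge subsets that contain an $s$--$t$ path, and also to
count the simple $s$--$t$ paths~\cite{valiant}. Take $S=\{s\}$ and any
admissible weights. Form $G'$ by adding a node $t'$ and an edge $(t,t')$ of
weight $1$. The new node is active exactly when $t$ is, is never informed, and
affects no other node. Thus two evaluations of $W$ give
\[
W_{G'}(S)-W_G(S)=\Pr[t\in A(S)].
\]

In the IC model, give every edge of $G$ weight $1/2$. Then
$2^m\Pr[t\in A(S)]$ is the first count.

In the LT model, give every edge of $G$ weight $1/M$, where $M=2^m$. This is
admissible because $m<M$. Apply Lemma~\ref{lem:round}. A given simple path with
$j$ edges has all its weights rounded to $1$ with probability $M^{-j}$. This
happens to at most one simple $s$--$t$ path, since going backwards from $t$
there is never a choice between edges of weight $1$. Hence
\[
\Pr[t\in A(S)]=\sum_{j=1}^{n-1}c_jM^{-j},
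\]
where $c_j\le\binom mj<M$ is the number of simple $s$--$t$ paths with $j$
edges. The $c_j$ are therefore the base-$M$ digits of this probability, and
their sum is the second count. All the weights and probabilities here have
$O(mn)$ bits.
\end{proof}

Both theorems remain true when $\lambda$ is part of the input. In that setting,
the choice $\lambda=0$ also gives the remaining hardness statement
of~\cite{source}: in any diffusion model, computing $W$ is at least as hard as
computing influence spread.

\subsection{The Properties of Objective Functions}\label{sec:sub}

A set function $f$ is monotone if each gain $f(S\cup\{v\})-f(S)$ is
nonnegative. It is submodular if the gain of $v$ does not increase as
$S\subseteq V\setminus\{v\}$ grows. With no seeds there are no active nodes, so
$W(\emptyset)=0$.

\begin{theorem}\label{thm:sub}
For every $\lambda\in[0,1]$, the function $W$ is monotone and submodular in the
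IC model and in the LT model. In particular, so is $F$.
\end{theorem}

\begin{proof}
The rounding does not depend on $S$, and averaging preserves both properties.
So by Lemma~\ref{lem:round} we may assume that all weights are $0$ or $1$. Then
$A(S)=\bigcup_{s\in S}A(\{s\})$, and hence $C(S)=\bigcup_{s\in S}C(\{s\})$. By
Eq.~\eqref{eq:split},
\begin{equation}\label{eq:gain}
W(S\cup\{v\})-W(S)
=(1-\lambda)\,\bigl|A(\{v\})\setminus A(S)\bigr|
+\lambda\,\bigl|C(\{v\})\setminus C(S)\bigr|.
\end{equation}
Both terms are nonnegative, and neither increases as $S$ grows.
\end{proof}

Eq.~\eqref{eq:gain} also repairs the corresponding step of~\cite{source}. In
our notation, the five-term expression given there for the gain lacks a sixth
term, $-\lambda|L(\{v\})\cap A(S)|$. For a single edge $(v,u)$ of weight $0$
and $S=\{u\}$, it gives $1+\lambda$, whereas the gain is $1$. Moreover, its
terms cannot be compared one by one, because $L(S)$ is not monotone in $S$. The
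sets $A(S)$ and $C(S)$ are monotone, so no further case analysis is needed
here.

\section{Solutions}

Nemhauser, Wolsey and Fisher~\cite{nwf} proved the following for a monotone
submodular function $f$ with $f(\emptyset)=0$. Starting from the empty set and
adding an element of largest gain $k$ times gives a value of at least
$(1-1/e)\max_{|S|=k}f(S)$. By Theorem~\ref{thm:sub}, this applies to $W$ and
$F$ when they are evaluated exactly. The same theorem shows that a gain
computed in an earlier step is an upper bound on the current gain. These are
the two facts on which the lazy greedy algorithm of~\cite{source} rests.

\section{Conclusion}

We have reproved the hardness and submodularity of weighted information
coverage in the IC and LT models, over the full range $0\le\lambda\le1$. The
main simplification is to count the nested sets $A(S)\subseteq C(S)$ in place
of the disjoint sets of active and informed nodes. After the weights are
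rounded one node at a time, submodularity is the single
formula~\eqref{eq:gain}. The hardness results come directly from classical
graph problems.

\end{document}
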